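# Convex Equations with Orthogonal or Almost Orthogonal Gradients

Claude

*Autonomous unpublished manuscript*

We study the solution set of $m$ smooth strongly convex equations on $\mathbb R^{n+m}$, where $n\ge2$ is fixed and $m$ is free. If the gradients are orthonormal on the solution set, then the compact connected solution sets are, up to diffeomorphism, exactly the stably parallelizable spherical space forms. The metrics induced on them are exactly those of positive cosectional curvature.

This rigidity is unstable. If the Gram matrix of the gradients only has to lie within a given $\varepsilon>0$ of the identity, then every closed connected Riemannian manifold which bounds a compact parallelizable manifold is isometric to a solution set.

*Keywords:* convex equation, implicit function, Gram matrix, cosectional curvature, Veronese map

*2020 Mathematics Subject Classification:* 26B10, 26B25, 52A20, 53C42

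## 1. Introduction

A compact regular level hypersurface of a smooth convex function is a sphere of nonnegative curvature. We ask how much of this remains true for a system

$$G_i(z)=0,\qquad i=1,\dots,m,\tag{1}$$

of convex $C^1$ functions on $\mathbb R^{n+m}$. Throughout, $n\ge2$. By a *solution manifold* we mean a compact connected component of the solution set on which the gradients $\nabla G_i$ are linearly independent. It is locally the graph of an implicit function, and it carries the induced Riemannian metric.

Würker [14] gave conditions on the gradients under which a component of this implicit function is convex or concave. They involve the cone dual to the gradients, whose edges he computes from the matrices

$$D=(a_{ij}),\quad a_{ij}=\langle\nabla G_i,\nabla G_j\rangle,\qquad D^{-1}=(b_{ij}).\tag{2}$$

In his Examples 2.2 and 2.3 two spheres meet at a right angle, whereas in his counterexample, Example 2.4, the gradients are almost parallel. Almost parallel gradients allow a great variety of solution sets. Indeed, for smooth $f_2,\dots,f_m$ with compact support and small $\varepsilon$, the functions $G_1=|z|^2-1$ and $G_i=G_1+\varepsilon f_i$ are convex, and they define the common zero set of the $f_i$ on the unit sphere.

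This suggests the following question. *Which manifolds, with which metrics, solve a convex system whose gradients are orthonormal, or almost orthonormal?* We answer it for smooth strongly convex systems with an unrestricted number of equations (Theorems 4.3 and 5.2, Corollary 5.3). Conditions on $D$ are always imposed on the solution manifold only. For instance, the Poincaré homology sphere is the whole solution set of such a system with $D=I$. A closed orientable hyperbolic surface is not, but it is the whole solution set of one with $\|D-I\|\le\varepsilon$, for every $\varepsilon>0$.

Here $\|\cdot\|$ is the operator norm, *smooth* means $C^\infty$, and *strongly convex* means that the Hessian is everywhere at least $\delta I$ for some $\delta>0$. A manifold is *stably parallelizable* if its tangent bundle becomes trivial after adding a trivial bundle. Put $R_1(v,w)=|v|^2|w|^2-\langle v,w\rangle^2$, and let $R(v,w)$ be the sectional curvature multiplied by $R_1(v,w)$. A closed manifold has *positive cosectional curvature* [11, 8] if there is $\kappa>0$ such that, at each point, $R-\kappa R_1$ is a finite sum of squares $(\alpha\wedge\alpha')^2$ with linear forms $\alpha,\alpha'$.

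The closest earlier work is due to Petrunin [11]. In a study of polyhedral approximation he related cosectional curvature to intersections of convex hypersurfaces whose normals form obtuse angles. In particular, he realized stably parallelizable manifolds of positive cosectional curvature as such intersections of *locally* convex hypersurfaces. The codimension two case of this relation goes back to Weinstein [13]. A locally convex hypersurface need not extend to the boundary of a convex set, because its tangent hyperplanes may cut distant parts of it. Ghomi [5] showed that a submanifold with nondegenerate strictly supporting hyperplanes lies on an ovaloid, but he did not consider angles between several ovaloids.

What we add is the construction of globally supporting hyperplanes with controlled angles. It comes from iterating the Veronese map, and it also treats the almost orthogonal case, where no curvature assumption is made. We then remove all unwanted solutions without losing convexity.

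The following known results will be used.

**Theorem 1.1.**

(i) *Every closed smooth Riemannian manifold has a smooth isometric embedding into some Euclidean space.*

(ii) *A closed connected Riemannian manifold with positive curvature operator is diffeomorphic to a spherical space form $S^n/\Gamma$, where $\Gamma\subset O(n+1)$ is finite and acts freely.*

(iii) *A stably trivial vector bundle whose rank exceeds the dimension of the base is trivial. A compact connected stably parallelizable manifold with nonempty boundary is parallelizable.*

**Remark.** See [10] for (i), [3] for (ii), and [7, §3] for (iii). For surfaces (ii) is classical. Positive cosectional curvature implies positive curvature operator.

## 2. Systems with nonnegative inverse Gram matrix

We identify quadratic forms with symmetric bilinear forms. On the symmetric square of the space of quadratic forms, define a linear map $\mathcal R$ by

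$$\mathcal R(P\otimes P)(v,w)=P(v,v)P(w,w)-P(v,w)^2 .$$

Its kernel consists of the totally symmetric 4-tensors. Indeed, polarizing $\mathcal R(Q)=0$ shows that each of $Q(a,b;c,d)$, $Q(a,c;b,d)$, $Q(a,d;b,c)$ is the mean of the other two. For a submanifold of Euclidean space with second fundamental form $\mathrm{II}$, the Gauss equation reads $R=\mathcal R(\langle\mathrm{II},\mathrm{II}\rangle)$.

We begin with the necessary conditions. Part (i) is essentially contained in [11].

**Theorem 2.1.** *Every solution manifold $M$ of (1) is stably parallelizable. Moreover:*

(i) *If the $G_i$ are smooth and strongly convex and all $b_{ij}\ge0$ on $M$, then $M$ has positive cosectional curvature.*

(ii) *If the $G_i$ are convex and $C^1$ and all $b_{ij}>0$ on $M$, then $M$ is $C^1$ diffeomorphic to a spherical space form.*

**Proof.** The gradients trivialize the normal bundle, which gives the first assertion.

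(i) The edges $z^i=-\sum_jb_{ij}\nabla G_j$ of the dual cone (cf. [14, Lemma 2.5]) satisfy $\langle z^i,\nabla G_j\rangle=-\delta_{ij}$ and $\langle z^i,z^j\rangle=b_{ij}$. Let $P_i$ be the Hessian of $G_i$ restricted to $T_pM$. Differentiating (1) twice along curves in $M$ gives $\mathrm{II}=\sum_iP_i\,z^i$. Hence

$$R=\mathcal R\Big(\sum_{i,j}b_{ij}\,P_i\otimes P_j\Big).\tag{3}$$

For positive semidefinite forms $P=\sum_k\alpha_k^2$ and $P'=\sum_l\alpha_l'^2$ we have

$$\mathcal R(P\otimes P'+P'\otimes P)=\sum_{k,l}(\alpha_k\wedge\alpha'_l)^2 .$$

Write $P_i=\delta g+P_i'$, where $g$ is the metric and $P_i'\ge0$, and expand (3). We find that $R-\delta^2\big(\sum b_{ij}\big)R_1$ is a sum of squares of the required kind. Since $\sum b_{ij}$ has a positive minimum on $M$, (i) follows.

(ii) Mollify the $G_i$ and add a small multiple of $|z|^2$. The new functions are smooth, strongly convex and $C^1$ close to the old ones near $M$. By the implicit function theorem the new system has a solution manifold $M'$ near $M$ which is $C^1$ diffeomorphic to $M$. The strict inequalities $b_{ij}>0$ persist on $M'$. Now apply (i) and Theorem 1.1(ii). □

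**Remark.** If $a_{ij}\le0$ for all $i\ne j$, then all $b_{ij}\ge0$. If $a_{ij}<0$ for all $i\neq j$, then all $b_{ij}>0$. Both statements follow from $D^{-1}=\sum_{k\ge0}s^{-k-1}(sI-D)^k$ with $s>\|D\|$.

**Example 2.2.** Split $z$ into $m$ blocks $z_{(i)}$ of length at least two, and put $G_i=\frac12(|z_{(i)}|^2-1)$. The solution set is a product of spheres, and $D=I$ on it. So strong convexity cannot be omitted in (i), nor can strictness in (ii).

## 3. Squares of spherical embeddings

For a converse of Theorem 2.1 we need an embedding which has an almost orthonormal family of supporting normals at every point. In this section we solve that problem pointwise.

A random vector $\xi$ in a Euclidean space is called *isotropic* if it takes finitely many values, $\mathbb E\xi=0$, and $\mathbb E\langle\xi,x\rangle^2=|x|^2$ for all $x$. Independent random signs in an orthonormal basis give an example. An inequality involving $\xi$ is meant to hold for each of its values.

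Let $M$ be a closed manifold. A smooth embedding $u$ of $M$ into the unit sphere of a Euclidean space $E$ is *admissible* if

$$k(p,q):=\langle u(p),u(q)\rangle>0\qquad\forall\,p,q\in M .$$

Note that $1-k(p,q)=\frac12|u(p)-u(q)|^2$. Let $N_p\subset E$ be the orthogonal complement of $u(p)$ and $du(T_pM)$. We denote by $\beta(u,p)$ the infimum of all $\beta>0$ for which some isotropic vector $\xi$ in $N_p$ satisfies

$$\langle\xi,u(q)\rangle\ge-\beta\,(1-k(p,q))\qquad\forall\,q\in M.\tag{4}$$

Inequality (4) says that $\beta u(p)-\xi$ is a supporting normal of $u(M)$ at $u(p)$. The value $\beta=1$ will correspond to right angles.

**Lemma 3.1.** *The number $\beta(u,p)$ is finite. If $\beta>\beta(u,p)$, then near $p$ there are finitely many smooth sections of $N$ which, with constant positive probabilities, form an isotropic vector satisfying (4) at each point. In particular, $\beta(u,\cdot)$ is upper semicontinuous and attains its maximum.*

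**Proof.** For $\xi\in N_p$ the function $\langle\xi,u(\cdot)\rangle$ and its differential vanish at $p$. The function $1-k(p,\cdot)$ has a nondegenerate minimum $0$ at $p$ and is positive elsewhere. This gives finiteness.

Now take $\xi$ satisfying (4) with a constant smaller than $\beta$. Extend its values to sections $\xi_l$ with constant coordinates in a local orthonormal frame of $N$. The function

$$q\mapsto\langle\xi_l(p'),u(q)\rangle+\beta(1-k(p',q))$$

and its differential vanish at $q=p'$. For $p'=p$ its Hessian there is positive definite, and it is positive at all other points. By compactness both properties persist for $p'$ near $p$. □

The *square* of $u$ is $u'=u\otimes u$, with values in the space $\operatorname{Sym}^2E$ of symmetric tensors. Its kernel is $k^2$. So it is again admissible, and it induces twice the metric of $u$. The next lemma shows that squaring halves the distance from $\beta^2$ to $1$ and damps violations of (4) away from $p$.

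**Lemma 3.2.** *Fix $p$ and write $k=k(p,q)$. Let $\beta>0$, let $\lambda\ge1$ be a function on $M$, and let $\xi$ be isotropic in $N_p$ with*

$$\langle\xi,u(q)\rangle\ge-\beta\,\lambda(q)\,(1-k)\qquad\forall\,q\in M.\tag{5}$$

*Then some isotropic vector in the normal space $N'_p$ of $u'$ satisfies the corresponding inequality for $u'$ with*

$$\beta'=\sqrt{\frac{1+\beta^2}2},\qquad\lambda'=\max\Big\{1,\ \frac{2k}{1+k}\,\lambda\Big\}.\tag{6}$$

**Proof.** With $e=u(p)$ we have the orthogonal decomposition

$$N'_p=\{e\otimes x+x\otimes e:\ x\in N_p\}\oplus\operatorname{Sym}^2(e^\perp).$$

The vector $\eta_1=(e\otimes\xi+\xi\otimes e)/\sqrt2$ is isotropic in the first summand, and

$$\langle\eta_1,u'(q)\rangle=\sqrt2\,k\,\langle\xi,u(q)\rangle\ge-\frac\beta{\sqrt2}\cdot\frac{2k}{1+k}\,\lambda\,(1-k^2).$$

Let $\psi\in e^\perp$ have independent coordinates which take the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Their first four moments are $0,1,0,3$. Hence, for a symmetric matrix $X$, the variable $\langle\psi,X\psi\rangle$ has mean $\operatorname{tr}X$ and variance $2|X|^2$. So $\eta_2=(\psi\otimes\psi-I_{e^\perp})/\sqrt2$ is isotropic in the second summand, and

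$$\langle\eta_2,u'(q)\rangle=\frac{\langle\psi,u(q)\rangle^2-(1-k^2)}{\sqrt2}\ge-\frac{1-k^2}{\sqrt2}.$$

Put $t=\beta^2/(1+\beta^2)$. Choose $\eta_1/\sqrt t$ with probability $t$, and $\eta_2/\sqrt{1-t}$ with probability $1-t$. This mixture is isotropic in $N'_p$. It satisfies the asserted inequality because $\beta/\sqrt{2t}=1/\sqrt{2(1-t)}=\beta'$. □

**Theorem 3.3.** *Let $u_0$ be admissible and $u_{j+1}=u_j\otimes u_j$.*

(i) *There is a constant $C$ such that $\beta(u_j,p)^2\le1+C\,2^{-j}$ for all $j$ and $p$.*

(ii) *If the metric induced by $u_0$ has positive cosectional curvature, then $\max_p\beta(u_j,p)<1$ for all large $j$.*

**Proof.** Lemma 3.2 with $\lambda=1$ gives

$$\beta(u_{j+1},p)^2-1\le\tfrac12\big(\beta(u_j,p)^2-1\big),$$

and (i) follows from Lemma 3.1. We also see that the sets $\{p:\beta(u_j,p)<1\}$ are open and increase with $j$. For (ii) it therefore suffices to show that each fixed $p$ belongs to one of them.

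*Step 1: the second fundamental forms.* Let $g=\langle\cdot,\cdot\rangle$ be the metric induced by $u_0$ on $T=T_pM$. Let $h_j$ be the second fundamental form of $u_j$ within the sphere, and put $Q_j=\langle h_j,h_j\rangle$. We regard $Q_j$ as the biquadratic form $\langle h_j(v,v),h_j(w,w)\rangle$. With $e=u_j(p)$ we have

$$h_{j+1}(v,v)=e\otimes h_j(v,v)+h_j(v,v)\otimes e+2\,du_j(v)\otimes du_j(v).$$

Thus $Q_{j+1}=2Q_j+4^{j+1}\langle v,w\rangle^2$. Writing $L=2^j$, we get by induction

$$Q_j=LQ_0+2L(L-1)\langle v,w\rangle^2.\tag{7}$$

By the Gauss equation and the curvature assumption,

$$\mathcal R\big(Q_0+(1-\kappa)\,g\otimes g\big)=R-\kappa R_1=\sum_{l=1}^s(\alpha_l\wedge\alpha_l')^2=\sum_{l=1}^s\mathcal R(P_l\otimes P_l),$$

where $P_l=\alpha_l^2+\alpha_l'^2$. Hence $Q_0+(1-\kappa)g\otimes g=\sum P_l\otimes P_l+\Phi$ with a totally symmetric tensor $\Phi$. The idea of separating this symmetric part and then making it positive is taken from [6, §3.1] and [11].

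Let $\Psi=g\otimes g+2\langle v,w\rangle^2$. This is the fourth moment of the standard Gaussian measure on $T^*$, so it is totally symmetric. For $L>\kappa$ put $\beta=\sqrt{1-\kappa/L}$. Then (7) becomes

$$L^{-2}Q_j+\beta^2g\otimes g=\frac1L\sum_{l=1}^sP_l\otimes P_l+\Big(1-\frac1L\Big)\Psi+\frac1L\Phi.\tag{8}$$

*Step 2: a moment problem.* Consider the convex cone generated by the triples $(1,\alpha^2,\alpha^2\otimes\alpha^2)$, $\alpha\in T^*$, in $\mathbb R\oplus\operatorname{Sym}^2T^*\oplus\operatorname{Sym}^4T^*$. The triple $(1,g,\Psi)$ is an interior point of this cone. Otherwise separation would give a nonzero nonnegative polynomial on $T^*$ whose Gaussian integral is nonpositive. Consequently, for a large $j$, which we now fix, the triple

$$\Big(1-\frac sL,\quad\beta g-\frac1L\sum_lP_l,\quad\Big(1-\frac1L\Big)\Psi+\frac1L\Phi\Big)$$

consists of the moments of order $0,2,4$ of a finitely supported positive measure on $T^*$.

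Define a random positive semidefinite form $P$ as follows. It equals each $P_l$ with probability $1/L$, and otherwise it equals $\alpha^2$, with $\alpha$ distributed according to this measure. Then $\mathbb EP=\beta g$, and $\mathbb E(P\otimes P)$ is the tensor (8). So $A=L(P-\beta g)$ satisfies

$$\mathbb EA=0,\qquad\mathbb E(A\otimes A)=Q_j,\qquad A\ge-\beta Lg.\tag{9}$$

Let $N_p$ be the normal space of $u_j$, and put $\Lambda x=\langle x,h_j\rangle$ for $x\in N_p$. For an orthonormal basis $(x_a)$ we have $Q_j=\sum\Lambda x_a\otimes\Lambda x_a$. By (9), the values of $A$ therefore lie in the image of $\Lambda$, and the preimage of $A$ in $(\ker\Lambda)^\perp$ is isotropic in that space. Adding an independent isotropic vector of $\ker\Lambda$, we obtain an isotropic $\xi$ in $N_p$ with $\langle\xi,h_j\rangle\ge-\beta Lg$.

*Step 3: from a neighborhood to the whole manifold.* Let $k_j$ be the kernel of $u_j$. The Hessians of $\langle\xi,u_j(\cdot)\rangle$ and $1-k_j(p,\cdot)$ at $p$ are $\langle\xi,h_j\rangle$ and $Lg$. Fix $\beta_*\in(\beta,1)$. Then (5) holds for $u_j$ with the constant $\beta_*$ and a bounded function $\lambda$ which equals $1$ on an open neighborhood $U$ of $p$.

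Now apply Lemma 3.2 repeatedly. By (6), the constant stays below $1$, and $\lambda$ stays equal to $1$ on $U$. Outside $U$, all the kernels $k_j(p,\cdot)\ge k_{j+1}(p,\cdot)\ge\dots$ are bounded by one number $k_*<1$. So the factor in (6) is at most $2k_*/(1+k_*)<1$ there. After finitely many steps $\lambda=1$ on all of $M$. Thus $\beta(u_{j'},p)<1$ for some $j'$. □

## 4. Systems with a prescribed solution manifold

We next assemble the isotropic vectors into a normal frame. Let $u$ be admissible and identify $M$ with $u(M)\subset E\subset E\oplus\mathbb R^d$. Its normal space within the unit sphere of $E\oplus\mathbb R^d$ is $V_p=N_p\oplus\mathbb R^d$. The standard basis of $\mathbb R^m$ is denoted by $e^1,\dots,e^m$.

**Lemma 4.1.** *Let $M$ be stably parallelizable and $\gamma>\max_p\beta(u,p)$. For all large $d$ and $m=\dim E+d-n$, there are unit vectors $c(p)\in\mathbb R^m$ with positive entries and linear isometries $\Theta_p$ of $V_p$ onto $c(p)^\perp\subset\mathbb R^m$, both smooth in $p$, such that the normal fields*

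$$\nu_i(p)=\gamma\,c_i(p)\,p-\Theta_p^*e^i,\qquad i=1,\dots,m,$$

*satisfy, for some $\delta>0$ and all $p,q\in M$,*

$$\big(\langle\nu_i,\nu_j\rangle\big)=I+(\gamma^2-1)\,cc^\top,\tag{10}$$

$$\langle\nu_i(p),q-p\rangle\le-\delta|q-p|^2.\tag{11}$$

*This remains true if $\Theta$ is replaced by $\Theta\circ(\mathrm{id}_N\oplus O)$ with a smooth map $O:M\to O(d)$.*

**Proof.** Choose $\max_p\beta(u,p)<\beta<\beta'<\gamma$. Lemma 3.1 gives an open cover $U_1,\dots,U_r$ of $M$ and, on each $U_a$, sections $\xi_{al}$ with probabilities $t_{al}>0$ which satisfy (4). Take smooth functions $\rho_a\ge0$ with support in $U_a$ and $\sum\rho_a^2=1$. Take $\tau>0$ with $\beta\sqrt{1+r\tau}\le\beta'$. For $i=(a,l)$ put

$$\zeta_i=\rho_a\sqrt{t_{al}}\;\xi_{al},\qquad c_i=\sqrt{t_{al}\,\frac{\rho_a^2+\tau}{1+r\tau}} .$$

Let $m$ be the number of these indices. It can be increased at will by repeating a section and dividing its probability. Isotropy for each $a$, together with (4), gives

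$$\sum c_i^2=1,\quad\sum c_i\zeta_i=0,\quad\sum\langle\zeta_i,x\rangle^2=|x|^2\ \ (x\in N_p),\quad\langle\zeta_i,q\rangle\ge-\beta'c_i\,(1-k(p,q)).$$

So $\Theta x=(\langle\zeta_i,x\rangle)_i$ embeds $N$ isometrically into $c^\perp$. Let $X$ be the orthogonal complement of the image in $c^\perp$. Its rank is $d=m+n-\dim E$. Both $X\oplus N\oplus\mathbb R$ and $TM\oplus N\oplus\mathbb R$ are trivial, so $X$ is stably trivial. For $d>n$ it is trivial by Theorem 1.1(iii). Extend $\Theta$ to $V$ by any smooth orthonormal trivialization $\mathbb R^d\to X$.

Since $\Theta\Theta^*=I-cc^\top$, we obtain (10). A point $q\in M$ has no component in $\mathbb R^d$, and therefore

$$\langle\nu_i(p),q-p\rangle=-\gamma c_i\,(1-k(p,q))-\langle\zeta_i,q\rangle\le-\tfrac12(\gamma-\beta')\,c_i\,|q-p|^2 .$$

This gives (11). The last assertion holds because the trivialization of $X$ was arbitrary. □

The following lemma is a version for functions of Ghomi's extension theorem [5]. We include a direct proof.

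**Lemma 4.2.** *For the fields $\nu_i$ of Lemma 4.1 there are smooth strongly convex functions $G_i$ on $E\oplus\mathbb R^d$ with $G_i=0$ and $\nabla G_i=\nu_i$ on $M$, and with $G_i(0)<0$.*

**Proof.** Decrease $\delta$ so that $\delta<\gamma c_i$ on $M$, and put

$$F(z)=\max_{p\in M}\Big(\langle\nu_i(p),z-p\rangle+\frac\delta2|z-p|^2\Big).$$

Then $F-\frac\delta2|z|^2$ is convex and $F(0)<0$. For $z=q\in M$ the bracket is at most $-\frac\delta2|q-p|^2$ by (11). So the maximum is $0$, it is attained only at $p=q$, and it is nondegenerate. By compactness and the implicit function theorem, the maximizer is unique and depends smoothly on $z$ near $M$. Hence $F$ is smooth near $M$, and $\nabla F=\nu_i$ on $M$.

Let $\chi$ be a smooth function which equals $1$ near $M$ and has compact support in the region where $F$ is smooth. The mollifications $F_\sigma$ have Hessian at least $\delta I$, and $\chi\cdot(F-F_\sigma)\to0$ in $C^2$ as $\sigma\to0$. Take $G_i=F_\sigma+\chi\cdot(F-F_\sigma)$ with small $\sigma$. □

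**Theorem 4.3.** *Let $M$ be a closed connected smooth Riemannian manifold of dimension $n\ge2$. Say that a system realizes $M$ if it is a smooth strongly convex system (1), with any number $m$ of equations, which has a solution manifold isometric to $M$.*

(a) *Let $\varepsilon>0$. Then $M$ is realized by a system with $\|D-I\|\le\varepsilon$ if and only if $M$ is stably parallelizable.*

(b) *The following are equivalent:*

1. *$M$ is realized by a system with $D=I$;*
2. *$M$ is realized by a system with $a_{ij}<0$ for all $i\ne j$;*
3. *$M$ is realized by a system with $b_{ij}\ge0$ for all $i,j$;*
4. *$M$ is stably parallelizable and has positive cosectional curvature.*

**Proof.** Theorem 2.1 and the remark after it give the necessity in (a) and the implications $1\Rightarrow3$, $2\Rightarrow3$ and $3\Rightarrow4$.

Let $M$ be stably parallelizable. Embed it isometrically into some $\mathbb R^l$ and compose with

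$$x\mapsto l^{-1/2}\big(\cos\sigma x_1,\sin\sigma x_1,\dots,\cos\sigma x_l,\sin\sigma x_l\big).$$

For small $\sigma>0$ this gives an admissible embedding $u_0$. It induces a constant multiple of the given metric, and so do all the $u_j$.

For (a) put $\gamma=\sqrt{1+\varepsilon}$. Then $\gamma>\max_p\beta(u_j,p)$ for large $j$, by Theorem 3.3(i). Under condition 4, Theorem 3.3(ii) gives a $j$ for which this inequality holds with $\gamma=1$, and also with some $\gamma<1$.

In each case apply Lemmas 4.1 and 4.2 to $u_j$. By (10), the matrix $D$ is invertible on $u_j(M)$ and has the required property. Near $u_j(M)$ the solution set is an $n$-manifold containing $u_j(M)$, so $u_j(M)$ is one of its components. Finally, replacing $G(z)$ by $G(sz)/s$ corrects the scale of the metric and does not change $D$. □

## 5. Systems without further solutions

The systems of Section 4 may have solutions outside $M$. We first reduce their removal to a topological extension problem. Put $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

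**Lemma 5.1.** *Let $M$ be a solution manifold of a smooth strongly convex system $G$, and let $K=\{z:G_i(z)\le0\ \forall i\}$. Suppose that a continuous map $\omega:\partial K\to\mathbf 1^\perp$ equals $\Pi G$ near $M$ and vanishes only on $M$. Then some smooth strongly convex system $\hat G$ equals $G$ near $M$ and has solution set exactly $M$.*

**Proof.** By extension and approximation we may assume that $\omega$ is smooth with compact support on $\mathbb R^{n+m}$, equals $\Pi G$ on an open neighborhood $U$ of $M$, and has no zero on $\partial K\setminus M$.

The set $K$ is compact, and by strict convexity all its boundary points are extreme. Let $Z=\{z\in K:\omega(z)=0\}$. Its convex hull meets $\partial K$ only in $M$, so it is a compact subset of the open set $\operatorname{int}K\cup U$. Hence there is a smooth strongly convex function $H$ with

$$H<0\ \text{ on }Z,\qquad\{H\le0\}\subset\operatorname{int}K\cup U .$$

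For example, mollify the distance to $\operatorname{conv}Z$, subtract a small constant and add a much smaller multiple of $|z|^2$. Choose $\eta>0$ such that $H\le-3\eta$ on $Z$ and all $G_i\le-3\eta$ on $\{H\le0\}\setminus U$.

Let $\theta$ be a smooth convex function with $\theta(t)=|t|$ for $|t|\ge\eta$, and put $\mu(a,b)=\frac12(a+b+\theta(a-b))$. The function $\mu$ is convex, and its two partial derivatives are nonnegative with sum $1$. Also $\max\{a,b\}\le\mu(a,b)\le\max\{a,b\}+\eta$, with equality on the left when $|a-b|\ge\eta$. It follows that

$$\text{if }\mu(a,b)=0\text{ and one argument is at most }-3\eta,\text{ then the other is }0.\tag{12}$$

Take $\tau>0$ so small that all $H+\tau\omega_i$ are strongly convex, and put

$$\hat G_i=\mu(G_i,\,H+\tau\omega_i).$$

These functions are smooth and strongly convex, and they equal $G_i$ near $M$. Let $\hat G(z)=0$. Then $z\in K$ and $H(z)+\tau\omega_i(z)\le0$ for all $i$. Summing over $i$ gives $H(z)\le0$.

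Suppose that $z\notin U$. Then (12) gives $H(z)+\tau\omega_i(z)=0$ for all $i$. Hence $H(z)=0$ and $\omega(z)=0$, which contradicts $H<0$ on $Z$.

So $z\in U$. Let $\bar G$ be the mean of the numbers $G_i(z)$. Each of them solves the equation

$$\mu\big(t,\,H(z)+\tau(t-\bar G)\big)=0,$$

whose left side is strictly increasing in $t$. They are therefore equal, and $z\in Z$. Now (12) gives $G(z)=0$, so $z\in Z\cap\partial K=M$. □

Without convexity, the connection between complete intersections and parallelizable fillings is known; see [2]. The next theorem shows that our conditions on the gradients create no additional obstruction.

**Theorem 5.2.** *In Theorem 4.3, require the solution manifold to be the whole solution set of (1). Then (a) and (b) hold with "is stably parallelizable" replaced by "bounds a compact parallelizable manifold".*

**Proof.** Let $M$ be the whole solution set. By Sard's theorem, the map $G/|G|$ on the complement of $M$ has a regular value $a$ with negative entries. Then $G^{-1}(\{ta:t\ge0\})\subset K$ is a compact manifold with boundary $M$ and trivial normal bundle. Its component containing $M$ is parallelizable by Theorem 1.1(iii).

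Conversely, let $M=\partial W$ with $W$ compact and parallelizable. Then $M$ is stably parallelizable. We carry out the construction of Theorem 4.3 with $d>n$ and $m\ge n+4$, postponing the final change of scale. Thus $M$ lies in the unit sphere $S$ of $\mathbb R^{n+m}$. It remains to find the map $\omega$ of Lemma 5.1 for a suitable choice of $\Theta$.

*Step 1: a map with zero set $M$.* Attach an open collar to $W$ to obtain $W^+$. Let $t:W^+\to[-1,1)$ be a smooth proper function with regular zero set $M$. Since $\dim S\ge2n+3$, the embedding of $M$ extends by general position to an embedding of $W^+$ into $S$. Its normal bundle is trivial by Theorem 1.1(iii), so it has a tubular neighborhood $W^+\times\mathbb R^{m-2}$. Denote the second coordinate by $x$, and put

$$s=t+|x|^2,\qquad f=\chi(s)\,(s,x)+(1-\chi(s))\,(1,0).$$

Here $\chi$ is smooth, $0\le\chi\le1$, $\chi(s)=1$ for $s\le\frac13$, and $\chi(s)=0$ for $s\ge\frac23$. Extending by the constant $(1,0)$ gives a smooth map $f:S\to\mathbb R^{m-1}\cong\mathbf 1^\perp$ with regular zero set $M$.

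*Step 2: the choice of $\Theta$.* Consider the bundle map

$$B=-\Pi\,\operatorname{diag}(\gamma c)^{-1}\,\Theta:\ V\to\mathbf 1^\perp .$$

It is an isomorphism, because $Bx=0$ forces $\Theta x\in c^\perp$ to be a multiple of $c$. The automorphism $B^{-1}\circ df|_V$ of $V=N\oplus\mathbb R^d$ is homotopic to an orthogonal one. The space of linear isometric embeddings $N_p\to V_p$ is $(d-1)$-connected, and $d>n$. So the restriction of this automorphism to $N$ is homotopic to the inclusion. Lifting the homotopy, we see that the automorphism is homotopic to one of the form $\mathrm{id}_N\oplus O$.

By the last assertion of Lemma 4.1, we may therefore choose $\Theta$ so that $B$ and $df|_V$ are homotopic through isomorphisms. Let $G$ be the system given by Lemma 4.2 for this choice.

*Step 3: the map $\omega$.* Since $G_i(0)<0$, the Minkowski functional $\ell_i$ of $\{G_i\le0\}$ is smooth away from the origin. On $M$ we have $\ell_i=1$ and $\nabla\ell_i=\nu_i/(\gamma c_i)$. Put $\ell=(\ell_1,\dots,\ell_m)$. Then $f_0=\Pi\ell|_S$ vanishes on $M$, and $df_0|_V=B$. On the boundary of a thin closed tubular neighborhood $T$ of $M$ in $S$, the maps $f_0$ and $f$ are thus homotopic in $\mathbf 1^\perp\setminus\{0\}$.

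Let $\varrho:S\to\partial K$ be the radial homeomorphism. It fixes $M$. We take $T$ so thin that $G$ has no zero on $\varrho(T)\setminus M$. At each point of this set, the vectors $G$ and $\ell-\mathbf 1$ have nonpositive entries. Their entries vanish for the same indices, and these are some but not all of the indices. So no convex combination of the two vectors is a multiple of $\mathbf 1$. In particular $\Pi G\neq0$ there.

Moreover, $\Pi\ell\circ\varrho$ is a positive multiple of $f_0$ at each point. Hence, on $\partial T$, the map $\Pi G\circ\varrho$ is homotopic to $f$ in $\mathbf 1^\perp\setminus\{0\}$. Since $f$ has no zero outside $M$, the homotopy extension property extends $\Pi G\circ\varrho$ from $T$ to $S$ without new zeros. Composing with $\varrho^{-1}$ gives $\omega$.

Lemma 5.1 now removes all other solutions. It does not change $G$ near $M$, so it does not change $D$. □

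If the metric is not prescribed, the answer in the orthogonal case becomes purely topological.

**Corollary 5.3.** *For a closed connected smooth manifold $M$ of dimension $n\ge2$, the following are equivalent, the number of equations being unrestricted:*

(i) *$M$ is diffeomorphic to the whole solution set of a smooth strongly convex system with $D=I$;*

(ii) *$M$ is $C^1$ diffeomorphic to a solution manifold of a convex $C^1$ system with all $b_{ij}>0$;*

(iii) *$M$ is diffeomorphic to a stably parallelizable spherical space form.*

**Proof.** Smooth manifolds which are $C^1$ diffeomorphic are diffeomorphic. So (i) and (ii) each imply (iii), by Theorems 2.1 and 1.1(ii).

Let $M=S^n/\Gamma$ be stably parallelizable. Its round metric has positive cosectional curvature. By Theorem 5.2, both (i) and (ii) follow once we know that $M$ bounds a compact parallelizable manifold.

A stable framing of $M$ defines a class $[M]$ in the finite framed bordism group $\pi_n^s$. Let $J:\pi_n(SO)\to\pi_n^s$ be the $J$-homomorphism. Its image consists of the classes of the standard sphere with its various framings. Changing the framing of $M$ on a disc adds an arbitrary element of this image (see [7, §4]). So it suffices to show that the class $x$ of $M$ in $\operatorname{coker}J$ vanishes.

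If $|\Gamma|$ is even, then $-I\in\Gamma$. So $\mathbb{RP}^n$ covers $M$ and is stably parallelizable. By the computation of $KO(\mathbb{RP}^n)$ in [1], this forces $n\in\{3,7\}$. In these two dimensions $J$ is onto.

Now let $|\Gamma|$ be odd, and let $l$ be a prime divisor of it. Then $M$ is covered by a stably parallelizable lens space with fundamental group of order $l$. By [4], the lens space $L(l;r_0,\dots,r_k)$ of dimension $2k+1$ is stably parallelizable if and only if

$$k<l\qquad\text{and}\qquad\sum_ir_i^{2j}\equiv0\pmod l\quad\text{for }1\le j\le k/2.\tag{13}$$

Hence $n\le2l-1$. The group $\operatorname{coker}J$ has no $l$-torsion in dimensions below $2l(l-1)-2$ (see [12, Chapter 1]). So the order of $x$ is prime to $|\Gamma|$.

On the other hand, the reduced homology of the classifying space $B\Gamma$ is annihilated by $|\Gamma|$. By the Atiyah–Hirzebruch spectral sequence, its reduced framed bordism in degree $n$ is annihilated by some power $|\Gamma|^s$. Apply this to the difference between the classifying map $M\to B\Gamma$ and a constant map, and pass to the associated coverings. We obtain

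$$|\Gamma|^s\big([S^n]-|\Gamma|\,[M]\big)=0,$$

where $S^n$ carries the lifted framing. Thus $|\Gamma|^{s+1}x=0$, and so $x=0$. □

**Example 5.4.** For even $n$, the only manifold in Corollary 5.3 is the sphere, since $\mathbb{RP}^n$ is not orientable. For $n=3$ all spherical space forms occur, because orientable 3-manifolds are parallelizable. This includes the Poincaré homology sphere.

In every odd dimension $n=2k+1\ge3$, infinitely many fundamental groups occur. Indeed, take any prime $l\equiv1\pmod{2k+2}$ and an element $r$ of multiplicative order $2k+2$ modulo $l$. Then $r_i=r^i$ satisfies (13).

**Example 5.5.** A closed orientable surface bounds a handlebody in $\mathbb R^3$. By Theorem 5.2, for any metric on it and any $\varepsilon>0$, it is isometric to the whole solution set of a smooth strongly convex system with $\|D-I\|\le\varepsilon$. The value $\varepsilon=0$ is possible exactly for spheres of positive Gaussian curvature.

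**Remark.** The nontrivial space forms require at least three equations in Corollary 5.3(i). This follows from Moore's theorem [9] that a closed connected positively curved submanifold of $\mathbb R^{n+2}$ of dimension $n\ge3$ is a homotopy sphere.

Our construction uses a very large number of equations, and we have not determined the least possible number for a given manifold. Nor do we classify the solution manifolds with $D=I$ when the functions are convex but not strongly convex. Example 2.2 shows that this class is larger.
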